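# Identifying an optimal basis with few sign tests on the objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many sign tests on linear forms in the objective are needed to identify an optimal basis, when the constraints are known and the objective is an arbitrary real vector. Only tests are counted. Random choices are allowed, but errors are not. For $n$ constraints in $m$ variables with matrix $A$, an expected $O(m\log(n\log 4\bar\chi_A))$ tests suffice, whereas earlier bounds are quadratic in $m$. For every full-dimensional polytope, the optimal number of tests equals the logarithm of the number of flags, up to a constant factor and an additive term $O(m\log(m\log 4\bar\chi_A))$. The proof uses gaps in the sorted list of optimal multipliers.

## 1 Sign tests

Let $A$ be a real $m\times n$ matrix of rank $m$ with columns $a_1,\dots,a_n$. We study the linear program

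$$\text{minimize } b^Ty\quad\text{subject to } A^Ty-s=c,\ \ s\ge 0, \tag{1}$$

whose primal is

$$\text{maximize } c^Tx\quad\text{subject to } Ax=b,\ \ x\ge 0. \tag{2}$$

Write $P=\{y:A^Ty\ge c\}$. A basis $B$ is *feasible* if $A_B^{-T}c_B\in P$. It is *optimal* if, in addition, its *multipliers* $A_B^{-1}b$ are nonnegative. Logarithms have base 2, and unmarked norms are 2-norms.

Vavasis and Ye [15] showed that a gap of ratio greater than $(\bar\chi_A+1)\sqrt n$ in the sorted slacks of a central path point identifies the optimal basis, provided the small slacks index a basis. Their condition holds for real data, yet it reads only coarse information from the slacks. How much must be learned about real data in total before an optimal basis is known?

We measure this in the linear decision tree model. A *strategy* knows $A$ and $c$ but not $b$. In one *test*, it chooses $u\in\mathbb R^m$ and is told whether $u^Tb$ is positive, zero or negative. Computation and random choices are free. Whenever the strategy halts, it must name an optimal basis. Its *cost* is the supremum over $b$ of the expected number of tests.

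In Section 4 we obtain cost $O(m\log(n\log4\bar\chi_A))$ for every $c$, assuming that (1) has an optimum. If $A$ is an integer matrix with $L$ bits, this is $O(m\log L)$, with $b$ and $c$ still real. When $P$ is bounded and has an interior point, we also give nearly matching upper and lower bounds for that particular polytope.

The established approach, going back to Meyer auf der Heide [10], is point location in an arrangement. Here the arrangement consists of the at most $n^{m-1}$ hyperplanes spanned by columns of $A$. The result of Hopkins, Kane, Lovett and Mahajan [7] then gives $O(m^2\log^2m\log n)$ tests; see also [9]. Better point location cannot remove the factor $m^2$, since the arrangement has $2^{\Omega(m^2)}$ cells already for the incidence matrix of a complete directed graph. Cohen-Addad et al. [2] optimize directly, using only comparisons between feasible solutions, and their general bounds are also at least quadratic. I know of no published subquadratic bound for general linear programs. Our lower bound adapts the face count of Yao and Rivest [17].

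Several ingredients are borrowed. Fixing large variables in phases is due to Tardos [13]. Normalizing by a random linear form, and exploiting a gap in magnitudes, both occur in [7]. Discarding a constant fraction of the possibilities with each test is as in Fredman [5], and the random labels of Section 3 are the hash functions of [3]. Our search through level sets resembles the search through Macbeath regions in [1].

## 2 The parameters $\bar\chi_A$ and $\Phi$

The number $\bar\chi_A$ is the supremum of $\|A^T(ADA^T)^{-1}AD\|$ over positive diagonal matrices $D$. It is finite [12, 14], and it is at most $2^{O(L)}$ for an integer matrix with $L$ bits [16].

**Lemma 1** ([15, Lemma 2]) *Let $B$ be a basis with complement $\tilde B$. Then $\|w\|\le\bar\chi_A\|w_B\|$ for $w$ in the image of $A^T$, and $\|z\|\le(\bar\chi_A+1)\|z_{\tilde B}\|$ for $z$ in the nullspace of $A$.*

A change of variables makes the rows of $A$ orthonormal without affecting $\bar\chi_A$ or the number of tests. Lemma 1 then gives, with $\chi=\bar\chi_A$,

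$$\|a_i\|\le1\ \text{ for all } i,\qquad \|A_B^{-1}\|\le\chi\ \text{ for all bases } B. \tag{3}$$

Call $P$ a *nondegenerate polytope* if it is nonempty and bounded, and exactly $m$ constraints are tight at each vertex. We then identify vertices with feasible bases.

A *flag* of an $m$-dimensional polytope is a chain of faces of dimensions $0,1,\dots,m-1$. Let $\Phi$ be the number of flags. A $k$-dimensional polytope has at least $k+1$ facets, so $\Phi\ge(m+1)!$. The next lemma is a standard property of pulling triangulations [4], which we prove in the language of linear programming.

**Lemma 2** *Suppose $P$ is bounded and $A^Ty>c$ for some $y$. Put $c(\tau)=c+(\tau,\tau^2,\dots,\tau^n)$. For small $\tau>0$, the system $A^Ty\ge c(\tau)$ defines a nondegenerate polytope with at most $\Phi$ vertices, where $\Phi$ counts the flags of $P$. Each of its feasible bases is feasible for $c$.*

PROOF. At a basis $B$, the slack of a constraint $j\notin B$ is a polynomial in $\tau$ in which $\tau^j$ has coefficient $-1$. It therefore has a fixed nonzero sign for small $\tau$. This proves everything except the count.

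Let $B=\{i_1<\dots<i_m\}$ be feasible for small $\tau$. Let $F_k$ be the nonempty face of $P$ on which $i_k,\dots,i_m$ are tight. We claim that $i_k$ is the least index tight on all of $F_k$.

For the objective $b=a_{i_k}+\dots+a_{i_m}$, the optimal face of $P$ is $F_k$. The indicator vector $x$ of $\{i_k,\dots,i_m\}$ solves (2) for both $c$ and $c(\tau)$. By strict complementarity [6], some solution $x'$ for $c$ has as its support exactly the indices tight on $F_k$. If the least of these were $i<i_k$, then
$$c(\tau)^T(x'-x)=x_i'\tau^i+O(\tau^{i+1})>0,$$
a contradiction.

Hence $F_1\subsetneq\dots\subsetneq F_m\subsetneq P$. This chain is a flag, and it determines $B$. ∎

## 3 The level sets

Let $F$ be a nondegenerate polytope in $\mathbb R^k$, where $1\le k\le m$. For an objective $h$ and a number $t>0$, define

$$f_h(y)=h^Ty-\min_{y'\in F}h^Ty',\qquad F(h,t)=\{y\in F:f_h(y)\le t\},$$

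$$\|g\|_{h,t}=t^{-1}\max\{g^T(y-y'):y,y'\in F(h,t)\}.$$

The analytic centers of the sets $F(h,t)$ lie on the central path [11]. The norm $\|\cdot\|_{h,t}$ measures how noticeable a change of objective is at that stage of the path.

**Lemma 3** *(a) For $\alpha\ge1$, we have $\|g\|_{h,\alpha t}\le\|g\|_{h,t}\le\alpha\|g\|_{h,\alpha t}$.*

*(b) If $\|h'-h\|_{h,t}\le\frac12$, then $\frac12\|g\|_{h,t}\le\|g\|_{h',t}\le2\|g\|_{h,t}$ for all $g$.*

PROOF. Let $y^*$ minimize $h$ on $F$. By convexity,
$$F(h,t)\subset F(h,\alpha t)\subset y^*+\alpha\,(F(h,t)-y^*).$$
This gives (a). Under the hypothesis of (b), it also gives
$$|(h'-h)^T(y-y^*)|\le\tfrac12\max\{t,f_h(y)\}\qquad(y\in F).$$
Thus $h'^T(y-y^*)\ge-t/2$ on $F$, so $0\le f_{h'}(y^*)\le t/2$. Now
$$f_{h'}(y)=f_{h'}(y^*)+f_h(y)+(h'-h)^T(y-y^*).$$
It follows that $F(h,t)\subset F(h',2t)$ and $F(h',t)\subset F(h,2t)$. Apply (a). ∎

A *candidate* is an objective $h$ whose multipliers $\xi_i$ at some vertex of $F$ are all positive. That vertex is its unique minimizer. If $g$ has multipliers $\gamma_i$ at the same vertex, put
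$$|g|_h=\max_i|\gamma_i|/\xi_i.$$

**Lemma 4** *Let $h$ be a candidate. Then $\|g\|_{h,t}\le2|g|_h$ for all $g$ and $t$. If $t$ is small enough, then $|g|_h\le\|g\|_{h,t}$ for all $g$.*

PROOF. Let $y^*$ be the vertex, and let $s_i$ be the slacks at $y$ of the constraints tight at $y^*$. Then $f_h(y)=\sum\xi_is_i$ and $g^T(y-y^*)=\sum\gamma_is_i$, which gives the first bound. For small $t$, nondegeneracy implies that $F(h,t)$ contains the point with $s_i=t/\xi_i$ and the other $k-1$ of these slacks zero. This gives the second. ∎

The next lemma locates an objective among many candidates. The number of tests does not depend on the dimension or on the shape of $F$.

**Lemma 5** *Let a finite family of candidates have positive weights $w(h)$ with sum at most 1. For $0<\delta<1$, put*
$$\lambda=\frac{\delta}{100\sqrt m},\qquad\epsilon=\lambda^4.$$
*There is a randomized search that, in each round, makes at most four comparisons between a linear form in an unknown vector $d$ and a number. It has the following property. Suppose $|d-h^*|_{h^*}\le\epsilon$ for some candidate $h^*$ in the family, and put*
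$$T^*=1+7\log(1/w(h^*)).$$
*With probability at least $1-\delta T^*$, the search stops within $T^*$ rounds and returns a candidate $h_0$ with $|d-h_0|_{h_0}\le\frac12$.*

PROOF. Choose $t_0$ so small that the second bound of Lemma 4 holds at $t_0$ for the whole family. The search keeps a set $S$ of survivors, initially the whole family, and gives up if $S$ becomes empty. By *mass* we mean weight divided by the current weight of $S$.

*One round.* Take the least $t\in\{t_0,2t_0,4t_0,\dots\}$ for which there is an $h_0\in S$ such that
$$S_0=\{h\in S:\|h-h_0\|_{h_0,t}\le\lambda^2\}$$
has mass at least $1/2$. Such a $t$ exists because $F$ is bounded. Write $\|\cdot\|_0$ for $\|\cdot\|_{h_0,t}$.

By John's theorem [8], every norm on $\mathbb R^k$ is within a factor $\sqrt k$ of a Euclidean norm. We can therefore draw a centered Gaussian vector $u$ such that each $u^Tg$ has standard deviation between $\|g\|_0$ and $\sqrt m\,\|g\|_0$.

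Divide the real line into half-open cells of length $\lambda^3$, with an independent uniform offset. Call a cell *central* if it meets $[-\lambda,\lambda]$. The cell of a vector $v$ is the one containing $u^T(v-h_0)$. The *label* of $v$ is its cell if that cell is central, and is $\infty$ otherwise.

Two comparisons tell whether $d$ has label $\infty$. There are three cases.

- If it does, keep only the survivors labelled $\infty$.
- If it does not and $t=t_0$, return $h_0$.
- Otherwise, choose a central cell such that the centrally labelled survivors on each side of it have mass at most $1/2$. Two more comparisons place $d$ to the left of this cell, in it, or to its right. Keep only the centrally labelled survivors in the same position.

*Analysis.* Markov's inequality and the bound on the Gaussian density give

$$\Pr[v,v'\text{ have different cells}]\le\frac{\sqrt m\,\|v-v'\|_0}{\lambda^3},\qquad \Pr[v,v'\text{ have the same cell}]\le\frac{\lambda^3}{\|v-v'\|_0}, \tag{4}$$

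$$\Pr[v\text{ has label }\infty]\le\frac{\sqrt m\,\|v-h_0\|_0}{\lambda},\qquad \Pr[v\text{ has a central label}]\le\frac{2\lambda}{\|v-h_0\|_0}. \tag{5}$$

Conditional on the earlier rounds, we bound three ways in which a round can go wrong.

First, $d$ and $h^*$ might receive different labels. Lemma 4 gives $\|d-h^*\|_{h^*,t}\le2\epsilon$. Suppose that $\|h^*-h_0\|_0\le\frac12$ or $\|d-h_0\|_0\le\frac12$. Applying Lemma 3(b) once or twice, respectively, gives $\|d-h^*\|_0\le8\epsilon$. By (4), the labels differ with probability at most $8\sqrt m\,\lambda$. If both distances exceed $1/2$, then by (5) both labels are $\infty$, except with probability at most $8\lambda$.

Second, the search might return $h_0$ although $|d-h_0|_{h_0}>\frac12$. Then $t=t_0$ and $\|d-h_0\|_0>\frac12$. By (5), this has probability at most $4\lambda$.

Third, the search might continue with survivors of mass greater than $0.9$.

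If $t=t_0$, this requires the members of $S_0$ labelled $\infty$ to have mass greater than $0.4$. Their expected mass is at most $\sqrt m\,\lambda$ by (5), so the probability is at most $2.5\sqrt m\,\lambda$.

If $t>t_0$, it requires a single label to have mass greater than $0.9$. For $h\in S_0$, Lemma 3 gives $\|\cdot\|_{h,t/2}\le4\|\cdot\|_0$. By the minimality of $t$, the survivors $h'$ with $\|h'-h\|_0\le\lambda^2/4$ have mass less than $1/2$. Hence
$$Z=\{(h,h')\in S_0\times S:\|h'-h\|_0>\lambda^2/4\}$$
has product mass at least $1/4$. By (4) and (5), each pair in $Z$ receives equal labels with probability at most $4\lambda+\sqrt m\,\lambda\le5\sqrt m\,\lambda$. If one label has mass greater than $0.9$, the equally labelled pairs in $Z$ have mass greater than $0.81-0.75=0.06$. By Markov's inequality, this has probability at most $84\sqrt m\,\lambda$.

Thus a round goes wrong with probability at most $96\sqrt m\,\lambda<\delta$. Until one does, $h^*$ survives, and each nonfinal round multiplies the weight of $S$ by at most $0.9$. Since $0.9^7<1/2$, there are at most $7\log(1/w(h^*))$ such rounds. ∎

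## 4 The main results

No finite family of candidates approximates all real objectives in the sense of Lemma 5, because the ratios between multipliers are unbounded. We therefore cut the sorted multipliers at a gap and describe only those above it. The gap must exceed $\chi$, but describing a multiplier on a logarithmic scale then costs only about $\log\log\chi$ extra bits.

For a nondegenerate polytope, (2) has a unique solution $x^*$, since every solution is supported on the basis of an optimal vertex. Let $I$ be its support. Near the end of the central path, $s_i\sim\mu/x_i^*$ for $i\in I$, where $\mu$ is the path parameter. Our gaps are thus gaps in the sorted slacks whose small side is linearly independent, as in [15, Theorem 2].

**Theorem 1** *Let $P$ be a nondegenerate polytope with $V$ vertices, and suppose (3) holds. There is a strategy of cost*
$$O\big(\log V+m\log(m\log4\chi)\big)$$
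*that finds an optimal basis and the set $I$.*

PROOF. *Parameters.* Each row of $A_B^{-1}$ has norm at least 1, since it has inner product 1 with a column of $A$. Let $z$ be a standard Gaussian vector. With probability at least $1/2$, every entry of $A_B^{-1}z$, for every feasible $B$, has absolute value at least $1/(2mV)$. With probability at least $3/4$, we have $\|z\|\le2\sqrt m$. We can therefore fix a vector $p$ such that, for every feasible $B$ and every $i\in B$,
$$1\le|(A_B^{-1}p)_i|\le U,\qquad\text{where }U=4m^2V\chi. \tag{6}$$

Put $R=\log V+m\log(m\log4\chi)$ and $T=\lceil CR\rceil$, where $C\ge2$ is an absolute constant. Let $\delta=1/(8T)$, take $\epsilon$ from Lemma 5, and set
$$G=\frac{8U}{\epsilon},\qquad M=1+\frac{4m\log G}{\delta\epsilon}.$$
We choose $C$ so that
$$m+7\log V+7m\log(2mM)\le T. \tag{7}$$
This is possible because $2mM\le T^{O(1)}\log4\chi$. The left side of (7) is therefore $O(R+m\log(T/m))=O(R\log2C)$, with absolute implied constants.

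*One phase.* The strategy maintains a set $K$ contained in a feasible basis, starting from $K=\emptyset$. As long as nothing goes wrong, $K\subset I$.

Let $F_K$ be the face on which the constraints in $K$ are tight, and let $V_K$ be its number of vertices. Let $\Pi$ be the orthogonal projection onto the nullspace of $A_K^T$. In its affine hull, $F_K$ is a nondegenerate polytope. At its vertex $B$, the multipliers of an objective $\Pi v$ are $(A_B^{-1}v)_i$ for $i\in B\setminus K$.

Draw a fresh standard Gaussian vector $z$ and test the sign of $\sigma=z^T\Pi b$. If $\sigma=0$, go to the final check below. Given $K\subset I$, this happens precisely when $K=I$, apart from an event of probability zero.

Otherwise draw $j$ uniformly from $\{1,\dots,m/\delta\}$, and define
$$\eta=G^{-2j},\qquad\bar b=b/|\sigma|,\qquad\bar x=x^*/|\sigma|,\qquad d=\Pi(\bar b+\eta p).$$
The sign of $\sigma$ is known. After multiplication by $|\sigma|$, comparing a linear form in $d$ with a number is therefore one test on $b$.

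We now define candidates on $F_K$. Let $\Xi$ consist of the numbers $\eta G(1+\epsilon/2)^r$, $r=0,1,\dots$, that do not exceed $G$. Then $|\Xi|\le M$. For each nonempty $J$ disjoint from $K$ with $V_{K\cup J}>0$, let $B(J)$ be a vertex minimizing $p^Ty$ on $F_{K\cup J}$, and put $q=A_{B(J)}^{-1}p$. Optimality and (6) give $1\le q_i\le U$ for $i\in B(J)\setminus(K\cup J)$. Hence, for each $\xi\in\Xi^J$,
$$h(J,\xi)=\sum_{i\in J}\xi_i\,\Pi a_i+\eta\sum_{i\in B(J)\setminus(K\cup J)}q_i\,\Pi a_i$$
is a candidate. Give it weight
$$w(J,\xi)=\frac{V_{K\cup J}}{V_K}\,(2mM)^{-|J|}.$$
Since $\sum_{|J|=r}V_{K\cup J}\le m^rV_K$, the weights sum to at most $\sum_{r\ge1}2^{-r}=1$.

Run the search of Lemma 5 on $d$. If it returns $h(J',\xi')$, add $J'$ to $K$ and start the next phase.

*The gap.* Assume $K\subsetneq I$. Call the phase *good* if
$$\delta\le\|\Pi\bar b\|\le1/\delta\qquad\text{and no }\bar x_i\text{ lies in }(\eta/G,\ \eta G).$$
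The number $1/\|\Pi\bar b\|$ is the absolute value of a standard Gaussian, so the first condition fails with probability at most $2\delta$. The intervals for different $j$ are disjoint and $|I|\le m$, so the second fails with probability at most $\delta$.

In a good phase, put
$$J=\{i\in I\setminus K:\bar x_i\ge\eta G\}.$$
Since $\Pi\bar b=\sum_{i\in I\setminus K}\bar x_i\Pi a_i$, one of these coefficients is at least $\delta/m\ge1/G\ge\eta G$. Thus $J\ne\emptyset$. If $B^*$ is an optimal basis, then
$$\bar x_i=(A_{B^*}^{-1}\Pi\bar b)_i\le\chi/\delta\le G\qquad(i\in J).$$
So there is a $\xi\in\Xi^J$ with $\xi_i\le\bar x_i\le(1+\epsilon/2)\xi_i$ for all $i\in J$. Let $h^*=h(J,\xi)$.

We check that $|d-h^*|_{h^*}\le\epsilon$. The part of the objective below the gap is
$$v=\sum_{i\in I\setminus(K\cup J)}\bar x_ia_i.$$
Each entry of $\rho=A_{B(J)}^{-1}v$ has absolute value at most $m\chi\eta/G\le\epsilon\eta/8$. For $i\in J$, the multiplier of $d-h^*$ at $B(J)$ has absolute value
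$$|\bar x_i-\xi_i+\eta q_i+\rho_i|\le\epsilon\xi_i/2+\eta U+\epsilon\eta/8\le\epsilon\xi_i,$$
because $\eta U=\epsilon\eta G/8\le\epsilon\xi_i/8$. For the other $i\in B(J)\setminus K$, it has absolute value $|\rho_i|\le\epsilon\eta q_i$. So Lemma 5 applies.

Suppose the search succeeds and returns $h_0=h(J',\xi')$ with $|d-h_0|_{h_0}\le\frac12$. Then $d$ has positive multipliers at both $B(J)$ and $B(J')$, so these vertices coincide. The multipliers of $d$ are at least $\eta G/2$ on $J'$, and at most $3\eta U/2<\eta G/2$ elsewhere. The same holds with $J$ in place of $J'$. Hence $J'=J$, and the enlarged set $K$ remains inside $I$.

*Counting.* There are at most $m$ searches. Consider the bounds $T^*=1+7\log(1/w(J,\xi))$ for consecutive good phases, up to and including the first failed search, if there is one. The ratios $V_K/V_{K\cup J}$ telescope, and the sets $J$ are disjoint subsets of $I$. By (7), these bounds sum to at most $T$. Thus, except with probability at most $3m\delta+T\delta\le1/2$, we reach $K=I$ within $T$ rounds in total.

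*Final check.* Take a feasible basis $B\supset K$ and test the $m$ entries of $A_B^{-1}b$. If none is negative, output $B$; the positive entries give $I$. This check always passes when $K=I$.

Restart from $K=\emptyset$ if the check fails, a search gives up, or more than $T$ rounds are needed. An attempt uses at most $4T+2m+1$ tests and succeeds with probability at least $1/2$. Every output has passed the final check and is therefore correct. ∎

The next theorem shows that this strategy is close to the best one for each individual polytope, degenerate or not.

**Theorem 2** *Suppose $P$ is bounded and $A^Ty>c$ for some $y$. Let $Q$ be the infimum of the costs of all strategies for $P$. Then*
$$\max\Big\{m,\ \tfrac14\log\frac{\Phi}{2\,m!}\Big\}\ \le\ Q\ \le\ O\big(\log\Phi+m\log\log4\bar\chi_A\big).$$

PROOF. For the upper bound, apply Theorem 1 to the polytope of Lemma 2. Multipliers do not depend on $c$, so the basis found is optimal for (1). The term $m\log m$ is absorbed because $\Phi\ge(m+1)!$.

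For the lower bound, fix the random choices of a strategy and omit tests with $u=0$. Given a flag, let $C_k$ be the cone of objectives for which its entire $(m-k)$-dimensional face is optimal, and put $C_0=\{0\}$. Then $C_k$ is a $k$-dimensional face of $C_m$. Choose $v_k$ in the relative interior of $C_k$. The vectors $v_1,\dots,v_k$ form a basis of $E_k=\operatorname{span}C_k$. Set
$$b_k(\tau)=\tau v_1+\dots+\tau^kv_k.$$

Each test has a fixed nonzero answer on $b_m(\tau)$ for small $\tau>0$. These answers select a branch of the strategy. Call its length, possibly infinite, the *depth* of the flag.

Suppose the depth is finite. Orient the tests $u_j$ on the branch so that their answers are positive. The vertex that is output must be the vertex of the flag, since $b_m(\tau)$ is interior to $C_m$. By correctness and continuity,
$$\{b:u_j^Tb\ge0\text{ for all }j\}\subset C_m. \tag{8}$$

Let $E_k'$ be the intersection of those hyperplanes $u_j^\perp$ that contain $E_k$. All other $u_j$ are positive on $b_k(\tau)$ for small $\tau$. By (8), a neighborhood of $b_k(\tau)$ in $E_k'$ lies in $C_m$. Since $b_k(\tau)$ belongs to the face $C_k$, so does that neighborhood. Therefore $E_k'=E_k$.

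It follows that for each $k\ge1$ some $u_{j_k}$ vanishes on $E_{k-1}$ but not on $E_k$. The indices $j_1,\dots,j_m$ are distinct, so the depth is at least $m$. Together with the branch, these indices determine the flag, because the output determines $C_m$, and
$$E_{k-1}=E_k\cap u_{j_k}^\perp,\qquad C_k=C_m\cap E_k.$$

For an integer $D\ge0$, the number of flags of depth at most $D$ is thus at most $2^Dm!\binom Dm\le4^Dm!$. So at least half of all flags have depth greater than $\frac12\log(\Phi/(2\,m!))$, and the average depth is at least the claimed lower bound.

As $\tau\to0$, the number of tests made on $b_m(\tau)$ tends to the depth. Average over flags and apply Fatou's lemma to the random choices. ∎

We next remove the assumptions on $P$ and treat the dual situation.

**Theorem 3** *Let $A$ be any real matrix of rank $m$, and consider data for which (1) has an optimum.*

*(a) If $c$ is known, an optimal basis can be identified with an expected $O(m\log(n\log4\bar\chi_A))$ tests on $b$.*

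*(b) If $b$ is known, an optimal basis can be identified with an expected $O((n-m)\log(n\log4\bar\chi_A))$ tests on $c$.*

PROOF. (a) Fix a basis $B_0$. Add the constraints $a_i^Ty\le\beta$ for $i\in B_0$, with $\beta$ so large that they hold strictly at every basic solution of (1). Relax the $n+m$ constraints by $\tau,\tau^2,\dots,\tau^{n+m}$. As in Lemma 2, for small $\tau$ this gives a nondegenerate polytope $P''$. It has at most $(2n)^m$ vertices. Its basis matrices are those of $A$ up to column signs, so (3) holds.

Let $P'$ be the relaxed polyhedron without the added constraints. Its feasible bases are feasible for both $P$ and $P''$. One of them is optimal, because (2) is feasible. The set $I$ that Theorem 1 finds for $P''$ therefore lies in a feasible basis of $P'$. Any such basis is optimal for (1).

(b) The case $n=m$ needs no tests. Otherwise let the rows of $Z$ be an orthonormal basis of the nullspace of $A$, and let $Ax_0=b$. Then (2) is equivalent to minimizing $(-Zc)^Tz$ subject to $Z^Tz\ge-x_0$. The optimal bases of this problem are the complements of those of (1). By the second part of Lemma 1, $Z$ satisfies (3) with $\chi=\bar\chi_A+1$. Apply the proof of (a). ∎

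Finally, both vectors may be unknown.

**Theorem 4** *Let $A$ be a known integer matrix of rank $m$ with $L\ge2$ bits. Let $b$ and $c$ be unknown real vectors for which (1) has an optimum. An optimal basis can be identified with an expected $O((m^2+n)\log L)$ tests, each on $b$ alone or on $c$ alone.*

PROOF. Using cofactors, choose integer normals $h_1,\dots,h_N$ for the $N\le n^{m-1}$ hyperplanes spanned by columns of $A$. The normal cones of the polytope $Y=\sum_j[-h_j,h_j]$ are the closed cells of this arrangement.

For a flag of cells, there are at most $N^m$ choices for the chain of spans. Given the spans, there are at most two choices for each successive cell. Hence $Y$ has at most $(2N)^m$ flags. Its facet normals can be taken to be cofactor vectors of the $h_j$. By Cramer's rule, after a common scaling they satisfy (3) with $\log\chi=L^{O(1)}$.

Apply Lemma 2 and Theorem 1 to $Y$ with objective $b$. With an expected $O(m^2\log L)$ tests, we find a set of facet normals, all in one closed cell, of which $b$ is a positive combination. Their sum $\tilde b$ has the same sign as $b$ on every $h_j$.

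Each row of each $A_B^{-1}$ is a multiple of some $h_j$. So $(\tilde b,c)$ and $(b,c)$ have the same optimal bases. Finish with Theorem 3(b), using the known vector $\tilde b$. ∎

## 5 Remarks

For even $m$, a product of $m/2$ regular $r$-gons has $n=mr/2$ constraints, $\Phi=m!\,r^{m/2}$ flags, and $\bar\chi_A$ polynomial in $n$. By Theorem 2 it needs $\Omega(m\log(n/m))$ tests. Theorem 3(a) is therefore tight up to a constant factor on these examples when $n\ge m^{1+\alpha}$ for a fixed $\alpha>0$.

Theorem 3 requires no combinatorial structure in $A$. It gives $O(n\log n)$ tests whenever $A$ has polynomial bit length and one of the two data vectors is known. Examples include generalized flows with unknown costs, discounted Markov decision processes with unknown rewards, and Chebyshev fitting with unknown observations.

These results count tests and are not bounds on running time. The search handles exponentially many candidates, and its tests are dense. I do not know whether randomization is necessary, or whether the term $m\log\log4\bar\chi_A$ can be removed.

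When both $b$ and $c$ are unknown, Theorem 4 is nearly linear in $n$ only if $n$ is at least of order $m^2$. The phases of Theorem 1 rely on knowing the faces of $P$ exactly. Without that knowledge one meets gaps whose small side is neither independent nor spanning, the difficult case noted in [15]. I leave open whether nearly linearly many tests suffice there for general $A$.
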